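\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries An elementary proof of the rate of convergence of a
neural network estimate for projection pursuit\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\noindent
\textbf{Abstract}\\
A regression estimate based on a neural network with one hidden layer,
trained by gradient descent from several random starting points, is
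studied. Braun, Kohler and Walk (2019) showed that its expected $L_2$ error
in a projection pursuit model with H\"older exponent $p\le 1$ is at most of
order $((\log n)^3/n)^{2p/(2p+1)}$. A short, self-contained proof of their
theorem is given, for the same estimate and under the same assumptions.
Gradient descent is treated as an exponentially small perturbation of one
affine contraction, and the generalization error is controlled by rounding
the weights and applying Markov's inequality.

\vspace{0.2cm}
\noindent
\textit{Key words and phrases:} gradient descent, neural networks,
projection pursuit, rate of convergence, ridge regression.

\section{Introduction}
\label{se1}

\subsection{Scope of this article}
Many error bounds for neural network regression concern a global minimizer
of the empirical risk, whereas applications use the output of gradient
descent. Braun, Kohler and Walk (2019), abbreviated BKW below, obtained a
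nearly optimal rate of convergence for a network in which gradient descent
is applied to all weights. Their proof consists of ten lemmas and draws on
Vapnik--Chervonenkis theory. This article proves their theorem from two
short lemmas. No result from optimization theory or from empirical process
theory is assumed.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed in $\R^d\times\R$ with $\EXP\{Y^2\}<\infty$. From the last $n$
pairs one computes an estimate $m_n$ of the regression function
$m(x)=\EXP\{Y|X=x\}$, and one judges it by the $L_2$ error
$\int|m_n(x)-m(x)|^2\,\PROB_X(dx)$. Only smoothness of order at most one
will occur.

\begin{definition}
Let $0<p\le1$ and $C>0$. We call $g:\R\to\R$ \textbf{$(p,C)$-smooth} if
$|g(u)-g(v)|\le C|u-v|^p$ for all $u,v\in\R$.
\end{definition}

The projection pursuit model (Friedman and Stuetzle (1981)) postulates
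\begin{equation}
\label{model}
m(x)=\sum_{s=1}^r g_s(\bc_s^Tx)\qquad(x\in\R^d)
\end{equation}
with unit vectors $\bc_1,\dots,\bc_r$ and, in our case, $(p,C)$-smooth
functions $g_1,\dots,g_r$. The benchmark for this model is the univariate
minimax rate $n^{-2p/(2p+1)}$ of Stone (1982).

\subsection{Main result of this article}
We give a new proof that the estimate of BKW attains this rate up to a
logarithmic factor. The main point is to compare the penalized empirical
risk $F$ of the network with a single quadratic function $G$, the criterion
of ridge regression on step functions. On a fixed set of weights the
gradients of $F$ and $G$ differ by at most $e^{-n/4}$, and a gradient step
for $G$ is a contraction. So we follow the distance of the outer weights to
the minimizer of $G$, rather than the values of $F$. One induction, whose
step is the triangle inequality, then serves three purposes.

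First, it settles the optimization. BKW use a descent lemma and a
Polyak--{\L}ojasiewicz inequality, follow a minimum which changes in every
step, and run two interlocking inductions for the risk and for the inner
weights (their Lemmas 1--3 and 6--8). None of this is needed here.

Second, it leaves only step functions in the approximation problem. Their
Lemma 5 on uniform approximation by sigmoidal networks is thereby reduced to
a telescoping sum.

Third, it bounds all weights by $n^3$. After rounding, only finitely many
networks remain, and a union bound is enough. This replaces their Lemmas 9
and 10 together with the results behind them, namely Theorems 9.4, 9.5 and
11.4 and Lemmas 16.3 and 16.6 in Gy\"orfi et al.\ (2002).

\subsection{Discussion of related results}
The estimate and Theorem \ref{th1} are due to BKW. So are three ideas which
we keep: saturated neurons hardly move during training, $m$ is approximated
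by sums of step functions, and one of the random starts nearly hits the true
directions. Braun, Kohler and Krzy\.zak (2019) treat all $p>0$ with a
different estimate, whose outer weights solve a linear system. On
implementable network estimates see also the thesis of Braun (2021).

Later analyses of gradient descent in nonparametric regression concern other
estimates. Braun, Kohler, Langer and Walk (2021) use Lipschitz continuity of
the gradient with respect to all weights. Drews and Kohler (2023, Lemma 1)
combine it with convexity in the outer weights, for a step size equal to the
reciprocal of the number of steps. Kohler (2025, Lemma 1) linearizes the
network at every iterate and bounds the smallest risk along the path of a
projected gradient descent. These two lemmas do not cover the last iterate
for the step size considered here, and we know of no earlier simplification
of the proof of BKW.

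The general techniques which we use are known. Comparing the training of a
network with that of a linear model is the theme of lazy training, see
Chizat, Oyallon and Bach (2019) and Lee et al.\ (2019). There the comparison
rests on scaling or on large width, here on saturation. The stability of the
gradient method under small errors is classical, see, e.g., Polyak (1987).
Discretizing the weights and combining a Bernstein-type bound with a union
bound is the method of Barron (1991, 1994). Kohler (2025), among others,
also controls generalization through bounds on the weights during training.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\bI$ for the identity matrix,
$1_E$ for the indicator of $E$ and
$\|f\|_2^2=\int|f(x)|^2\,\PROB_X(dx)$. Truncation at level $\beta>0$ is
$T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$. For $x\in\R^d$ we put
$\tilde x=(1,x^T)^T$. The positive constants $c_1,c_2,\dots$ are nonrandom
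and do not depend on $n$.

\subsection{Outline}
Section \ref{se2} recalls the estimate, Section \ref{se3} states the theorem
and Section \ref{se4} proves it. Simulations for this estimate can be found
in BKW.

\section{Definition of the estimate}
\label{se2}
Let $X$ take values in $[-A,A]^d$, where $A\ge1$, and put $M=\sqrt d\,A$.
Then $\|X\|\le M$ and $\|\tilde X\|\le 2M$. Let $\sigma(z)=1/(1+e^{-z})$,
let $K\in\N$ and put $N=Kr$. The networks are
\[
f_\bw(x)=a_0+\sum_{k=1}^N a_k\,\sigma(\bb_k^T\tilde x),
\]
with outer weights $\ba=(a_0,\dots,a_N)^T$ and inner weights
$\bb=(\bb_1,\dots,\bb_N)$, $\bb_k\in\R^{d+1}$. The vector $\bw=(\ba,\bb)$
has $D=N(d+2)+1$ components. For a constant $c_1>0$ the training criterion is
\[
F(\bw)=\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2+\frac{c_1}{n}\|\ba\|^2 .
\]

One \emph{run} of the algorithm starts by drawing random unit vectors
$\bar\bc_1,\dots,\bar\bc_r$. BKW describe them as uniform on $[-1,1]^d$
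subject to having norm one. This may mean normalizing a uniform point of the
cube, or sampling uniformly from the sphere, and we allow both. Thus
$\bar\bc_s=U_s/\|U_s\|$, where $U_1,\dots,U_r$ are independent of each other
and of the data, and are uniform on $[-1,1]^d$ or uniform on the unit ball.

Next, for each $s$, thresholds $u_{s,1}<\dots<u_{s,K}$ are chosen as
measurable functions of $\bar\bc_s,X_1,\dots,X_n$, subject to
\begin{equation}
\label{mesh}
u_{s,1}\le-M,\qquad u_{s,K}\ge M-\frac{4M}{K-1},\qquad
\max_{k<K}\,(u_{s,k+1}-u_{s,k})\le\frac{4M}{K-1}
\end{equation}
and
\begin{equation}
\label{margin}
\min_{i,k}\,|\bar\bc_s^TX_i-u_{s,k}|\ge\frac{M}{(n+1)(K-1)} .
\end{equation}
Any such rule is admissible. BKW obtain one from the pigeonhole principle.
They also impose a lower bound on the spacings, which we do not need. If
$K=1$, which happens below for finitely many $n$ only, the thresholds may be
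arbitrary.

The starting point $\bw^{(0)}$ is given by $\ba^{(0)}=0$ and
\[
(\bb^{(0)}_{(s-1)K+k})^T\tilde x=\rho_n\,(\bar\bc_s^Tx-u_{s,k})
\qquad(x\in\R^d,\ s=1,\dots,r,\ k=1,\dots,K),
\]
and the run returns $\bw^{(t_n)}$, where
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\nabla F(\bw^{(t)})\qquad(t=0,\dots,t_n-1).
\]

The algorithm performs $I_n$ runs with independently drawn directions. Let
$\hat\bw$ be a returned vector with the smallest value of $F$ (the first
one, in case of ties). The estimate is
\[
m_n=T_{\beta_n}f_{\hat\bw}.
\]

\section{Main result}
\label{se3}
The following is Theorem 1 of BKW.

\begin{theorem}
\label{th1}
Let $A\ge1$, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and
identically distributed in $[-A,A]^d\times\R$. Suppose that
\begin{equation}
\label{subgauss}
\EXP\{e^{c_2Y^2}\}<\infty
\end{equation}
for some $c_2>0$, and that (\ref{model}) holds with $r\in\N$, unit vectors
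$\bc_s$ and $(p,C)$-smooth functions $g_s$, where $0<p\le1$ and $C>0$. Let
$c_1,c_3>0$, put $\kappa_n=(n/(\log n)^3)^{1/(2p+1)}$, and let $m_n$ be the
estimate of Section \ref{se2} with this $r$ and with
\[
K=\lceil\kappa_n\rceil,\quad I_n=\lceil\kappa_n^{rd}\rceil,\quad
\beta_n=c_3\log n,\quad\lambda_n=\frac1{3Kr},\quad\rho_n=n^2K,\quad
t_n=Kn(\log n)^2,
\]
where $t_n$ is rounded up or down to an integer. Then there is a constant
$c_4>0$ such that for all $n\ge2$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)
\le c_4\left(\frac{(\log n)^3}{n}\right)^{\frac{2p}{2p+1}} .
\]
\end{theorem}

\noindent
\textbf{Remark 1.} The number of runs enters the proof only through
(\ref{nogood}). The bound $1/n$ there holds for large $n$ as soon as
$I_n\ge K^{r(d-1)}(\log n)^2$. Hence the theorem remains true with fewer
runs, by a factor of order $K^r/(\log n)^2$.

\section{Proofs}
\label{se4}
The function $m$ is bounded on $[-A,A]^d$ and $|m_n|\le\beta_n$, so any
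finite set of values of $n$ is covered by enlarging $c_4$. Throughout this
section we therefore assume that $n$ is large. This means $n\ge n_0$ for a
nonrandom $n_0$ which depends only on the quantities held fixed in Theorem
\ref{th1}. Note that $K/n\to0$ and $K/\log n\to\infty$. In particular we may
assume
\[
K\ge5,\qquad AD\le n,\qquad\beta_n\ge1,\qquad
|m|\le\beta_n\ \text{ on }[-A,A]^d .
\]
By (\ref{mesh}) we then have $u_{s,1}\le0\le u_{s,K}\le u_{s,1}+4M$, so all
thresholds lie in $[-4M,4M]$.

\subsection{Gradient descent as a perturbed contraction}
Fix a run, and replace each initial neuron by a step function. This gives
the $n\times(N+1)$ matrix $\bB$ with entries
\[
B_{i,0}=1,\qquad B_{i,(s-1)K+k}=1_{\{\bar\bc_s^TX_i\ge u_{s,k}\}},
\]
and the ridge regression criterion
\[
G(\ba)=\frac1n\sum_{i=1}^n|(\bB\ba)_i-Y_i|^2+\frac{c_1}{n}\|\ba\|^2 .
\]

\begin{lemma}
\label{le1}
If $n$ is large and $\max_i|Y_i|\le\beta_n$, then every run satisfies
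\[
F(\bw^{(t_n)})\le\min_\ba G(\ba)+\frac1n
\qquad\text{and}\qquad
\bw^{(t_n)}\in[-n^3,n^3]^D .
\]
\end{lemma}

\noindent
\textbf{Proof.} \textit{First step: $F$ is close to $G$.} Let $\bw$ belong to
\[
S=\{(\ba,\bb):\ \|\ba\|\le n,\ \|\bb-\bb^{(0)}\|\le1\}.
\]
By (\ref{margin}), $|(\bb_k^{(0)})^T\tilde X_i|\ge n^2/(n+1)\ge n-1$.
Replacing $\bb_k^{(0)}$ by $\bb_k$ changes this inner product by at most
$2M$, so it keeps its sign and has absolute value at least $n/2$. Both
$|\sigma(z)-1_{\{z\ge0\}}|$ and $|\sigma'(z)|$ are at most $e^{-|z|}$. With
$\sigma_{i,k}=\sigma(\bb_k^T\tilde X_i)$ and $\sigma_{i,0}=1$ we obtain
\[
|\sigma_{i,k}-B_{i,k}|\le e^{-n/2},\qquad
|\sigma'(\bb_k^T\tilde X_i)|\le e^{-n/2}.
\]
Since $\sum_k|a_k|\le n\sqrt{N+1}\le n^2-\beta_n$, the residuals
$R_i=f_\bw(X_i)-Y_i$ and $\bar R_i=(\bB\ba)_i-Y_i$ are at most $n^2$ in
absolute value and differ by at most $n^2e^{-n/2}$. Therefore
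\begin{align*}
|F(\bw)-G(\ba)|&=\Big|\frac1n\sum_{i=1}^n(R_i^2-\bar R_i^2)\Big|
\le2n^4e^{-n/2},\\
\Big|\frac{\partial F}{\partial a_k}(\bw)
-\frac{\partial G}{\partial a_k}(\ba)\Big|
&=\Big|\frac2n\sum_{i=1}^n(R_i\sigma_{i,k}-\bar R_iB_{i,k})\Big|
\le4n^2e^{-n/2},\\
\|\nabla_{\bb_k}F(\bw)\|
&=\Big\|\frac2n\sum_{i=1}^nR_i\,a_k\,\sigma'(\bb_k^T\tilde X_i)\,
\tilde X_i\Big\|\le4Mn^3e^{-n/2}.
\end{align*}
Put $\varepsilon=e^{-n/4}$. As $N+1\le n$ and $n$ is large, it follows that
\begin{equation}
\label{close}
|F-G|\le\varepsilon,\qquad\|\nabla_\ba F-\nabla G\|\le\varepsilon,\qquad
\|\nabla_\bb F\|\le\varepsilon\qquad\text{on }S.
\end{equation}

\noindent
\textit{Second step: a gradient step for $G$ is a contraction.} The matrix
$\bB^T\bB/n$ is positive semidefinite with trace at most $N+1$. Hence the
eigenvalues of $\bH=(\bB^T\bB+c_1\bI)/n$ lie in $[c_1/n,\,3N/2]$. The
quadratic function $G$ has Hessian $2\bH$, so it has a unique minimizer
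$\ba^*$, and
\begin{equation}
\label{quad}
G(\ba)=G(\ba^*)+(\ba-\ba^*)^T\bH(\ba-\ba^*).
\end{equation}
From $(c_1/n)\|\ba^*\|^2\le G(\ba^*)\le G(0)\le\beta_n^2$ we get
$\|\ba^*\|\le n/3$. Because $\lambda_n=1/(3N)$, the symmetric matrix
$\bI-2\lambda_n\bH$ has its eigenvalues in $[0,q]$, where $q=1-2c_1/(3Nn)$.
Thus for every $\ba$
\begin{equation}
\label{contr}
\|\ba-\lambda_n\nabla G(\ba)-\ba^*\|
=\|(\bI-2\lambda_n\bH)(\ba-\ba^*)\|\le q\,\|\ba-\ba^*\|.
\end{equation}

\noindent
\textit{Third step: induction.} We claim that for $t=0,\dots,t_n$
\begin{equation}
\label{ind}
\|\ba^{(t)}-\ba^*\|\le q^t\,\frac n3+t\varepsilon,\qquad
\|\bb^{(t)}-\bb^{(0)}\|\le t\varepsilon .
\end{equation}
This holds for $t=0$. If it holds for some $t\le t_n$, then $\bw^{(t)}\in S$,
because $t_n\varepsilon\le1$ and $\|\ba^{(t)}\|\le2n/3+1\le n$. For $t<t_n$
we then get from (\ref{close}), (\ref{contr}) and $\lambda_n\le1$
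\[
\|\ba^{(t+1)}-\ba^*\|\le q\,\|\ba^{(t)}-\ba^*\|+\varepsilon,\qquad
\|\bb^{(t+1)}-\bb^{(t)}\|\le\varepsilon,
\]
which gives (\ref{ind}) for $t+1$.

Both $q^{t_n}\le\exp(-c_1(\log n)^2/(3r))$ and $t_n\varepsilon$ tend to zero
faster than any power of $1/n$. Hence $\|\ba^{(t_n)}-\ba^*\|\le n^{-2}$.
Since $\bw^{(t_n)}\in S$, (\ref{close}) and (\ref{quad}) yield
\[
F(\bw^{(t_n)})\le G(\ba^*)+\frac{3N}{2n^4}+\varepsilon\le G(\ba^*)+\frac1n .
\]
Finally, every component of a vector in $S$ has absolute value at most
$4M\rho_n+1\le n^3$. \hfill$\Box$

\subsection{A bound on the generalization error}
For measurable $f:\R^d\to[-\beta_n,\beta_n]$ put
\[
Z_f(x,y)=\big(|f(x)-y|^2-|m(x)-y|^2\big)\,1_{\{|y|\le\beta_n\}},\qquad
V_f=\|f-m\|_2^2-\frac2n\sum_{i=1}^nZ_f(X_i,Y_i).
\]

\begin{lemma}
\label{le2}
If $n$ is large, then with probability at least $1-1/n$
\begin{equation}
\label{gen}
V_f\le c_5\,\frac{K(\log n)^3}{n}
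\qquad\text{for all }f=T_{\beta_n}f_\bw\text{ with }\bw\in[-n^3,n^3]^D .
\end{equation}
\end{lemma}

\noindent
\textbf{Proof.} \textit{First step: one function.} Fix $f$ and write
$Z=Z_f(X,Y)$. Factoring the difference of squares gives
$|Z|\le4\beta_n|f(X)-m(X)|\le8\beta_n^2$, and so
$\EXP\{Z^2\}\le16\beta_n^2\|f-m\|_2^2$. Without the indicator, $Z$ would
have expectation $\|f-m\|_2^2$. As $|f(X)-Y|^2\le4Y^2$ when $|Y|>\beta_n$,
we get
\[
\EXP Z\ge\|f-m\|_2^2-4\,\EXP\{Y^21_{\{|Y|>\beta_n\}}\}
\ge\|f-m\|_2^2-\frac1n .
\]
Here we used that $\EXP\{Y^21_{\{|Y|>\beta_n\}}\}\le
e^{-c_2\beta_n^2/2}\,\EXP\{Y^2e^{c_2Y^2/2}\}=o(1/n)$ by (\ref{subgauss}).
Let $\eta=1/(32\beta_n^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\EXP e^{-\eta Z}\le1-\eta\,\EXP Z+\eta^2\,\EXP\{Z^2\}
\le\exp\Big(\frac\eta n-\frac\eta2\|f-m\|_2^2\Big).
\]
By independence, $\EXP e^{n\eta V_f/2}\le e^\eta\le2$. Markov's inequality
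now gives
\[
\PROB\{V_f>v_n\}\le2n^{-10D},\qquad\text{where }
v_n=\frac{640\,\beta_n^2D\log n}{n}.
\]

\noindent
\textit{Second step: rounding.} Consider the points $\bw'\in[-n^3,n^3]^D$
whose components are integer multiples of $n^{-5}$. There are
$(2n^8+1)^D\le n^{9D}$ of them. So outside an event of probability at most
$2n^{-D}\le1/n$, all the functions $f'=T_{\beta_n}f_{\bw'}$ satisfy
$V_{f'}\le v_n$.

For $x\in[-A,A]^d$ the partial derivatives of $\bw\mapsto f_\bw(x)$ are
bounded in absolute value by $An^3$ on $[-n^3,n^3]^D$. Given $\bw$ in this
cube and $f=T_{\beta_n}f_\bw$, a nearest grid point $\bw'$ therefore
satisfies $|f-f'|\le DAn^{-2}\le1/n$ on $[-A,A]^d$. Passing from $f'$ to $f$
changes $\|f'-m\|_2^2$ and each $Z_{f'}(X_i,Y_i)$ by at most $4\beta_n/n$.
Hence $V_f\le v_n+12\beta_n/n$ outside the above event, which implies
(\ref{gen}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
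\textit{First step: the directions.} Call a run \emph{good} if
$\|\bar\bc_s-\bc_s\|\le1/K$ for $s=1,\dots,r$. The cylinder
\[
\{\tau\bc_s+\bv:\ 1/4\le\tau\le1/2,\ \bv\perp\bc_s,\ \|\bv\|\le1/(4K)\}
\]
lies in the unit ball, and its volume is a positive constant times
$K^{-(d-1)}$. If $U_s$ falls into it, then the angle between $\bar\bc_s$ and
$\bc_s$, and hence their distance, is at most $1/K$. So each run is good
with probability at least $c_6K^{-r(d-1)}$. Since $I_n\ge(K/2)^{rd}$ and
$K/\log n\to\infty$,
\begin{equation}
\label{nogood}
\PROB\{\text{no run is good}\}\le\exp\big(-c_6I_nK^{-r(d-1)}\big)\le\frac1n .
\end{equation}
Let $E_n$ be the event that some run is good, that (\ref{gen}) holds and
that $\max_i|Y_i|\le\beta_n$. The last condition fails with probability at
most $ne^{-c_2\beta_n^2}\,\EXP\{e^{c_2Y^2}\}\le1/n$. Together with Lemma
\ref{le2} this shows $\PROB(E_n^c)\le3/n$.

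\medskip
\noindent
\textit{Second step: approximation.} Suppose that a good run exists, and let
$\bar\bc_s$, $u_{s,k}$, $\bB$ and $G$ belong to the first one. Define
$\bar\ba$ by $\bar a_0=0$ and
\[
\bar a_{(s-1)K+1}=g_s(u_{s,1}),\qquad
\bar a_{(s-1)K+k}=g_s(u_{s,k})-g_s(u_{s,k-1})\quad(k=2,\dots,K).
\]
The $g_s$ are bounded on $[-4M,4M]$, so $\|\bar\ba\|^2\le c_7K$. Since
$|\bar\bc_s^TX_i|\le M$, there is a largest index $k=k(s,i)$ with
$u_{s,k}\le\bar\bc_s^TX_i$. Telescoping, and then using (\ref{mesh}) and the
goodness of the run, we find
\[
(\bB\bar\ba)_i=\sum_{s=1}^rg_s(u_{s,k(s,i)}),\qquad
|u_{s,k(s,i)}-\bc_s^TX_i|\le\frac{4M}{K-1}+\frac MK\le\frac{6M}{K}.
\]
Hence $h_i=(\bB\bar\ba)_i-m(X_i)$ satisfies
\[
|h_i|\le\delta,\qquad\text{where }\delta=rC(6M/K)^p .
\]
If no run is good, we set $h_i=0$. In either case the $h_i$ are functions of
$X_1,\dots,X_n$ and of the random directions. Conditionally on these
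variables the errors $\xi_i=Y_i-m(X_i)$ are independent and centered.
Therefore $W=\frac1n\sum_{i=1}^nh_i\xi_i$ satisfies
$\EXP\{W^2\}\le\delta^2\,\EXP\{\xi_1^2\}/n$, and
\begin{equation}
\label{cross}
2\,\EXP|W|\le2\delta\sqrt{\EXP\{\xi_1^2\}/n}
\le\delta^2+\frac{\EXP\{\xi_1^2\}}{n}.
\end{equation}

\noindent
\textit{Third step: conclusion.} On $E_n$ we have $|Y_i|\le\beta_n$, so
truncating $f_{\hat\bw}(X_i)$ does not increase its distance to $Y_i$. By
the choice of $\hat\bw$ and by Lemma \ref{le1}, applied to the first good
run,
\[
\frac1n\sum_{i=1}^n|m_n(X_i)-Y_i|^2\le F(\hat\bw)\le G(\bar\ba)+\frac1n
\le\frac1n\sum_{i=1}^n(h_i-\xi_i)^2+\frac{c_1c_7K+1}{n}.
\]
Subtracting $\frac1n\sum_i\xi_i^2$ gives, on $E_n$,
\[
\frac1n\sum_{i=1}^nZ_{m_n}(X_i,Y_i)\le\delta^2+2|W|+\frac{c_1c_7K+1}{n}.
\]
Lemma \ref{le1} also shows that $\hat\bw\in[-n^3,n^3]^D$ on $E_n$. So
(\ref{gen}) applies to $m_n$, and
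\[
\|m_n-m\|_2^2\le2\delta^2+4|W|+c_8\,\frac{K(\log n)^3}{n}
\qquad\text{on }E_n .
\]
On $E_n^c$ we use $\|m_n-m\|_2^2\le4\beta_n^2$. Taking expectations and
using (\ref{cross}) and $\PROB(E_n^c)\le3/n$, we arrive at
\[
\EXP\|m_n-m\|_2^2\le c_9\left(K^{-2p}+\frac{K(\log n)^3}{n}\right).
\]
The theorem follows, because $\kappa_n\le K\le2\kappa_n$ and
\[
\kappa_n^{-2p}=\frac{\kappa_n(\log n)^3}{n}
=\left(\frac{(\log n)^3}{n}\right)^{\frac{2p}{2p+1}} .
\]
\hfill$\Box$

\end{document}
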